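\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Gcl}{\mathbb{G}_{\textup{cl}}}
\newcommand{\Vcl}{V_{\textup{cl}}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\grad}{\operatorname{grad}}

\title{Almost global stabilization of systems with one degree of underactuation by energy shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global construction of energy shaping feedbacks is given for analytic simple mechanical systems with one degree of underactuation. The feedback is static, the closed-loop metric is positive-definite, and gyroscopic and dissipative forces are allowed. Suppose that the actuated distribution is bracket generating, and that either a certain quadratic form takes a negative value on each side of the equilibrium or the unactuated direction is a symmetry of the kinetic energy. The results show that a linearly controllable equilibrium can then be stabilized from almost every configuration, with arbitrary initial velocity. The feedback is defined and smooth over an open cell of full measure. Planar arms with three or more links and a passive last joint are provided as an example. For the cart pendulum and the Furuta pendulum, the largest domain of a proper closed-loop potential with a single critical point is determined up to a null set.
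\end{abstract}

\section{Introduction}
Energy shaping stabilizes a mechanical system by a feedback which turns it into another mechanical system, whose energy has a minimum at the desired equilibrium. The method began with potential shaping~\cite{TA} and was extended to the kinetic energy in the Lagrangian~\cite{BLM} and Hamiltonian~\cite{OSGB} settings. Its main promise, compared with linear design, is a large region of attraction. To obtain one, the matching equations have to be solved on a large set, with a proper potential that has no spurious minima.

For one degree of underactuation the local problem is well understood. Gharesifard~\cite{Gh} states that every linearly controllable system is stabilizable by energy shaping without gyroscopic forces. That result concerns the eigenvalues of the linearization. The closed-loop metric may be indefinite, and an example in~\cite{Gh} shows that this cannot be avoided in that class. Chang~\cite{Ch10,Ch14} admits gyroscopic forces and proves that local exponential stabilization with a positive-definite metric is possible exactly when the linearization is controllable. Grillo, Salomone and Zuccalli treat uncontrollable linearizations with two degrees of freedom~\cite{GSZ16} and integrate the matching equations locally by quadratures~\cite{GSZ18}. Local results for two degrees of underactuation are given in~\cite{NCL}.

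Large regions of attraction are known for systems with special structure. The closest work is that of Acosta, Ortega, Astolfi and Mahindrakar~\cite{AOAM}. They solve the matching equations explicitly for a structured class, obtaining an almost global controller for a vertical takeoff aircraft and a controller for the upper half plane of the cart pendulum. We are not aware of an almost global theorem that does not rest on such a special form.

In this paper we give one, for the closed loops of~\cite{Ch10,Ch14}. We show that the global problem can be solved from a single curve through the equilibrium along which the reduced potential is an infinitely deep well. Under a nondegeneracy condition, such a curve yields a feedback which stabilizes a linearly controllable equilibrium from almost every configuration that can be joined to the curve along actuated directions without meeting its limit points, whatever the initial velocity (Theorem~\ref{thm:main}). If the actuated distribution is bracket generating, a sign condition at two points, or a kinetic symmetry, produces the curve, and the stabilization is almost global (Corollary~\ref{cor:global}). Some condition beyond linear controllability is unavoidable. In the bracket generating case, when the relevant quadratic form is nondegenerate at the equilibrium, we find the exact condition for almost global stabilization inside every prescribed connected open set of configurations (Corollary~\ref{cor:iff}). Our feedbacks are smooth on their invariant domain, but need not extend to its boundary.

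Several ingredients are known. The reduction to two scalar equations and their integration along characteristics are due to~\cite{Ch10,Ch14,GSZ18}. The reduced energy along a curve is the first integral of a virtual holonomic constraint~\cite{MC,SPC}. Fast oscillations are used to change the unactuated momentum, through the quadratic form called $\sigma$ below, in~\cite{BR,NHG}. Lemma~\ref{lem:straight} uses a corrugation in the spirit of~\cite{Gr}. The main new step is Theorem~\ref{thm:fill}, an engulfing argument which spreads a thin tube of characteristics over a set of full measure.

Section~\ref{sec:statement} formulates the problem, and Section~\ref{sec:tubes} contains the results on tubes. Section~\ref{sec:main} proves the stabilization theorem, its corollaries, and an obstruction. Examples are given in Section~\ref{sec:ex}.

\medskip\noindent\textbf{Notation.} We follow~\cite{BL} for mechanical systems. Smooth means $C^\infty$, repeated indices are summed, and a dot is a time derivative. The open ball of radius $r$ about $0\in\R^{n-1}$ is $B_r$. Given a distribution $\D$ of corank one, a vector is \emph{horizontal} if it lies in $\D$ and \emph{transverse} otherwise. Horizontal curves are piecewise smooth. We use the following classical facts.
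\begin{enumerate}
\item Two points joined by a horizontal curve are joined by finitely many flow segments of any given family of vector fields spanning $\D$. On a connected manifold with $\D$ bracket generating, any two points are so joined~\cite{Su}.
\item If $\D$ is analytic, an integral hypersurface passes through each point at which $\D$ is not bracket generating~\cite{Na}.
\item Near a point of a transverse arc in a contact $3$-manifold, there are cylindrical coordinates $(r,\varphi,\zeta)$ in which the arc is the $\zeta$-axis and the contact structure is $\ker(d\zeta+r^2d\varphi)$~\cite[Section~2.5]{Ge}.
\end{enumerate}

\section{Statement of the global energy shaping problem}\label{sec:statement}
Let $\Sigma=(\Q,\G,V,\mathcal W)$ be an analytic simple mechanical control system. Here $\Q$ is a connected manifold of dimension $n\ge2$, $\G$ is a Riemannian metric, and $\mathcal W\subset\mathsf T^*\Q$ is a subbundle of rank $n-1$, not necessarily integrable. The equations of motion are
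\[
\nabla_{\dot q}\dot q=-\grad V+\G^\sharp u,\qquad u\in\mathcal W .
\]
We call $\D=\G^\sharp\mathcal W$ the \emph{actuated distribution}. Let $X$ be a unit section of the line bundle $\D^\perp$ for some smooth fiber norm, so that $X$ is defined up to sign. Set
\[
\theta=\G^\flat X,\qquad f=dV(X),\qquad S=\tfrac12\mathcal L_X\G,\qquad \sigma=S|_{\D}.
\]
Then $\D=\ker\theta$. The control assigns the horizontal part of the acceleration freely, and the only constraint on a trajectory is that $p=\theta(\dot q)$ satisfies
\begin{equation}\label{eq:p}
\dot p=S(\dot q,\dot q)-f(q).
\end{equation}
Replacing $X$ by $\mu X$ multiplies $\theta$, $f$ and $\sigma$ by $\mu$, and changes $S(v,v)$ into $\mu S(v,v)+d\mu(v)\theta(v)$. In particular, the signs of the one-form $f\theta$ and of the quadratic form $f\sigma$ are intrinsic.

An \emph{equilibrium} is a point $q_0$ with $f(q_0)=0$. The system is linearly controllable at $q_0$ if and only if
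\begin{equation}\label{eq:lc}
df|_{\D_{q_0}}\ne0 .
\end{equation}
Indeed, the linearization contains the equations $\theta(\delta\dot q)=p$ and $\dot p=-df(\delta q)$. If \eqref{eq:lc} fails, they form a subsystem without input. If it holds, the input reaches in turn the horizontal velocities, the horizontal displacements, $p$, and $\theta(\delta q)$.

\begin{definition}\label{def:es}
Let $\Omega\subset\Q$ be an open set containing $q_0$. A smooth feedback $u:\mathsf T\Omega\to\mathcal W$ is a \emph{complete energy shaping feedback with domain $\Omega$} if the closed loop is
\begin{equation}\label{eq:cl}
\nabla^{\Gcl}_{\dot q}\dot q=\Gcl^\sharp\bigl(-d\Vcl+\mathcal F(\dot q)-R^\flat\dot q\bigr),
\end{equation}
where
\begin{enumerate}
\item $\Gcl$ is a Riemannian metric and $R$ is a positive-semidefinite symmetric tensor;
\item $\mathcal F$ is quadratic in the velocity and $\langle\mathcal F(v);v\rangle=0$;
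\item $\Vcl:\Omega\to[0,\infty)$ is proper, and its only critical point is a nondegenerate minimum at $q_0$.
\end{enumerate}
The feedback is \emph{stabilizing} if every solution starting in $\mathsf T\Omega$ converges to the rest state $0_{q_0}$, and this state is locally exponentially stable.
\end{definition}

The energy $\mathcal E(v)=\frac12\Gcl(v,v)+\Vcl$ is proper and nonincreasing, so solutions stay in $\mathsf T\Omega$ for all positive time. By Morse theory, $\Omega$ is diffeomorphic to $\R^n$. Thus $\Omega=\Q$ is usually impossible, and the natural goal is a domain of full measure.

Let $\gamma$ be a transverse curve with $\gamma(0)=q_0$, and choose the sign of $X$ along it so that $\theta(\gamma')>0$. Define
\[
K_\gamma(t)=\exp\Bigl(-2\int_0^t\frac{S(\gamma',\gamma')}{\theta(\gamma')}\Bigr),\qquad
F_\gamma(t)=\int_0^tK_\gamma\,f\,\theta(\gamma').
\]
By \eqref{eq:p}, a trajectory that moves along $\gamma$ conserves $\frac12K_\gamma p^2+F_\gamma$. Rescaling $X$ multiplies $F_\gamma$ by a positive constant.

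\begin{definition}\label{def:conf}
A smooth transverse embedding $\gamma:\R\to\Q$ with $\gamma(0)=q_0$ is a \emph{confining curve} if
\begin{enumerate}
\item $(f\circ\gamma)'(0)>0$ and $tf(\gamma(t))>0$ for $t\ne0$;
\item $F_\gamma(t)\to+\infty$ as $t\to\pm\infty$.
\end{enumerate}
We write $\partial\gamma=\overline{\gamma(\R)}\setminus\gamma(\R)$, and denote by $\Sat(\gamma)$ the set of points joined to $\gamma(\R)$ by a horizontal curve in $\Q\setminus\partial\gamma$.
\end{definition}

The set $\partial\gamma$ is closed because $\gamma$ is an embedding, and $\Sat(\gamma)$ is open because $\gamma$ is transverse.

\section{Some results on transverse tubes}\label{sec:tubes}
In this section $\M$ is an $n$-manifold and $\D$ is any smooth distribution of corank one on $\M$. A \emph{tube} is an embedding $\Phi(t,z)$ of $\R\times B_r$ or $\R\times\bar B_r$ in $\M$ whose \emph{direction field} $\tau=\partial_t\Phi$ is everywhere transverse. We fix a proper tube $\Phi_0:\R\times\bar B_1\to\M$.

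\subsection{Stages and boxes}
A \emph{stage} is a pair $(g,r)$, where $g$ is a compactly supported diffeomorphism of $\M$, $0<r<1$, and $g\Phi_0$ is a tube on $\R\times\bar B_r$. The image $T(g,r)$ of this tube is a closed domain with smooth boundary, and $\tau$ is tangent to the boundary. A stage $(g',r')$ \emph{extends} $(g,r)$ if $r'>r$ and $g'\Phi_0=g\Phi_0$ on $\R\times\bar B_r$. Since $g\Phi_0=\Phi_0$ for large $|t|$, compactness shows that $(g,r')$ is a stage for all $r'>r$ close to $r$.

A \emph{box} is a closed coordinate cube $U$, with coordinates $(x,y)\in\R\times\R^{n-1}$, on which $\partial_x$ is horizontal and $\partial_{y^1}$ is transverse. The sets $\{y=\text{const}\}$ are its \emph{segments}, and $x$ increases to the right. A vector at a point of $\inte U$ is \emph{good} if all its translates along the segment through that point are transverse. This is an open condition. It is unaffected by multiplying the vector by a nonzero number or by adding a multiple of $\partial_x$. The \emph{shadow} $\Sh_U(T)$ of a set $T$ consists of the points of $\inte U$ that lie to the right of a point of $T\cap\inte U$ on the same segment.

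We wish to push a tube along the segments until it covers most of its shadow. Pushing keeps good vectors transverse, so we first make $\tau$ good on most of the boundary.

\begin{lemma}\label{lem:straight}
Let $(g,r_1)$ be a stage, $r<r_1$, $T=T(g,r_1)$ and $H=\partial T$. Let $U$ be a box, and let $H^+$ be the set of points of $H\cap\inte U$ at which $\partial_x$ points strictly out of $T$. Let $\omega$ be a finite absolutely continuous measure on $H^+$ and let $\eta>0$. Then there is a stage $(g_1,r_1)$ such that
\begin{enumerate}
\item $T(g_1,r_1)=T$, and $g_1\Phi_0=g\Phi_0$ on $\R\times\bar B_r$;
\item its direction field is good on $H^+$ outside a set of $\omega$-measure less than $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
At each $q\in H^+$, the space $\mathsf T_qH$ contains a good vector, namely one of the form $\partial_{y^1}+c\,\partial_x$. If $n=2$, it is a multiple of $\tau$ and we take $g_1=g$. Let $n\ge3$. After removing one $t$-line, we identify $H\cong\R\times S^{n-2}$ with $\R^{n-1}$ so that $\tau$ is a constant field. Choose a bounded open set $O\subset H^+$ in this chart with $\omega(H^+\setminus O)<\eta/2$. Choose $\eta_1>0$ so that subsets of $O$ of volume at most $2\eta_1|O|$ have $\omega$-measure less than $\eta/2$.

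Fix $q\in O$. Let $\theta_0$ be the constant one-form on $\R^{n-1}$ with kernel $\D_q\cap\mathsf T_qH$ and $\theta_0(\tau)=1$. Let $e\in\mathsf T_qH$ be a good vector with $\theta_0(e)=1$, regarded as a constant field. We claim that there is an isotopy $\psi_s$, $s\in[0,1]$, starting at the identity and supported in the open unit ball, such that
\begin{enumerate}
\item[(i)] $\theta_0(d\psi_s\tau)=1$ everywhere;
\item[(ii)] $\psi_{1*}\tau=e$ outside a fraction $\eta_1$ of the volume of the ball.
\end{enumerate}
This is trivial if $e=\tau$. Otherwise take linear coordinates $(\xi^1,\xi^2,\xi')$ with $d\xi^1=\theta_0$, $\partial_{\xi^1}=\tau$ and $\partial_{\xi^2}=e-\tau$. On $\Pi=[0,1]\times[0,L]\times[0,1]^{n-3}$ set
\[
\psi_s(\xi)=\bigl(\xi^1,\ \xi^2+s\beta(\xi^1)\chi(\xi^2,\xi'),\ \xi'\bigr).
\]
Here $\beta$ and $\chi$ are compactly supported in the interiors of their domains, $|\beta|\le1$, and $|\partial_{\xi^2}\chi|\le\frac12$. Thus $\psi_s$ is a diffeomorphism satisfying (i). For large $L$ we can also arrange that $\beta'=1$ and $\chi=1$ on an open set which fills $\Pi$ up to an arbitrarily small fraction. On this set $\psi_1$ preserves volume and $d\psi_1\tau=e$. Filling most of the unit ball with finitely many disjoint homothetic copies of $\Pi$ proves the claim.

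Now conjugate $\psi_s$ by a homothety onto a small ball centered at $q$. The vectors $d\psi_s\tau$ range over the same compact subset of $\{\theta_0=1\}$ as before. Hence, for all small radii, they are transverse to $\D$, and $e$ is good throughout the ball. By Vitali's covering theorem, finitely many disjoint such balls in $O$ cover it up to volume $\eta_1|O|$. Together they give a compactly supported isotopy $\psi_s$ of $H$ for which $\psi_{s*}\tau$ is always transverse, and $\psi_{1*}\tau$ is good outside a set of $\omega$-measure less than $\eta$.

Finally, regard $\psi_s$ as an isotopy of $\R\times S^{n-2}$. Let $s(\cdot)$ be a bump function with values in $[0,1]$ and $s(r_1)=1$, supported in a short subinterval of $(r,1)$. Precompose $g\Phi_0$ with the map that acts by $\psi_{s(|z|)}$ on each cylinder $\{|z|=\text{const}\}$. The result is of the form $g_1\Phi_0$ with $g_1$ compactly supported. Since $\partial_t$ is tangent to the cylinders, the derivative of the bump function does not enter the new direction field. By compactness, this field is transverse on $\R\times\bar B_{r_1}$ if the subinterval is short enough.
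\end{proof}

\begin{lemma}\label{lem:sweep}
Given a stage $(g,r)$, a box $U$ and $\eta>0$, there is an extension $(g',r')$ such that $\Sh_U(T(g,r))\setminus T(g',r')$ has volume less than $\eta$ in the coordinates of $U$.
\end{lemma}
\begin{proof}
Choose $r_1>r$ such that $(g,r_1)$ is a stage, and define $T$, $H$ and $H^+$ as above. For $q\in\Sh_U(T)\setminus T$, let $\pi(q)\in H$ be the nearest point of $T$ to the left of $q$. By Sard's theorem, almost every segment is transverse to $H$ in $\inte U$. Thus $A^+=\pi^{-1}(H^+)$ has full measure in $\Sh_U(T)\setminus T$. The set $A^+$ is open and $\pi$ is a submersion on it, so the image $\omega$ of Lebesgue measure under $\pi|_{A^+}$ is finite and absolutely continuous.

Apply Lemma~\ref{lem:straight} with $\eta/2$. We obtain a stage $(g_1,r_1)$ with image $T$, and a compact set $A\subset A^+$ with $|A^+\setminus A|<\eta$, such that the new field $\tau$ is good on $\pi(A)$. The union $A^*$ of the intervals from $\pi(q)$ to $q$, for $q\in A$, is compact and meets $T$ only in $\pi(A)$. Hence there is a smooth $\chi\ge0$, compactly supported in $\inte U$ and positive on $A^*$, whose support misses $T(g,r)$, meets $H$ only in $H^+$, and meets $T$ only where $\tau$ is good.

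Let $\phi_s$ be the flow of $\chi\partial_x$. On $H$ this field is zero or points outward, so the open sets $\phi_s(\inte T)$ increase with $s$. Every point of $A$ enters $\inte T$ in finite backward time. Therefore $T\cup A\subset\phi_s(T)$ for some $s>0$. The map $\phi_s$ preserves each segment and changes only the $\partial_x$-component of a vector. It thus takes good vectors to transverse ones, and it is the identity off the support of $\chi$. So $(\phi_sg_1,r_1)$ is the required extension.
\end{proof}

\subsection{Tubes of full measure}
\begin{theorem}\label{thm:fill}
Suppose that every point of $\M$ is joined to $\Phi_0(\R\times\{0\})$ by a horizontal curve. Then there are $r_\infty\in(\frac12,1]$ and a tube $\Phi:\R\times B_{r_\infty}\to\M$ such that
\begin{enumerate}
\item $\Phi=\Phi_0$ on $\R\times\bar B_{1/2}$;
\item for each $r<r_\infty$, $\Phi=\Phi_0$ outside a compact subset of $\R\times\bar B_r$;
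\item the image $\Omega$ of $\Phi$ has full measure in $\M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose countably many vector fields $Z_i$ spanning $\D$, with the family closed under change of sign. Cover each set $\{Z_i\ne0\}$ by the interiors of countably many boxes in which $\partial_x=Z_i$. List all these boxes as $U_1,U_2,\ldots$, repeating each infinitely often. Starting with $(g_1,r_1)=(\mathrm{id},\frac12)$, apply Lemma~\ref{lem:sweep} to $(g_j,r_j)$, $U_j$ and $\eta=1/j$ to obtain $(g_{j+1},r_{j+1})$.

Put $r_\infty=\sup r_j$ and $\Phi=g_j\Phi_0$ on $\R\times\bar B_{r_j}$. This is a well-defined injective local diffeomorphism, hence a tube, and it satisfies 1 and 2. Its image $\Omega$ is the increasing union of the sets $T(g_j,r_j)$. For a box $U$ of the list and any $j$, the volume of $\Sh_U(T(g_j,r_j))\setminus\Omega$ is less than $1/l$ for infinitely many $l$. Hence $\Sh_U(\Omega)\setminus\Omega$ is null.

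Let $\Omega^*$ be the set of points having a neighborhood almost all of which lies in $\Omega$. Translating such neighborhoods shows that $\Sh_U(\Omega^*)\subset\Omega^*$ for every box of the list. So $\Omega^*$ is invariant under the flows of all the $Z_i$. It contains $\Phi_0(\R\times\{0\})$, and therefore equals $\M$. Countably many of these neighborhoods cover $\M$, which proves 3.
\end{proof}

\section{Almost global stabilization of systems with one degree of underactuation}\label{sec:main}
We return to the system $\Sigma$ and proceed in the following steps.
\begin{enumerate}
\item We solve the matching equations on an arbitrary tube, and find the conditions satisfied by undamped closed-loop motions.
\item We adjust a confining curve so that no undamped oscillation exists near it.
\item We thicken the curve to a tube of full measure and control the potential at its ends.
\end{enumerate}

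Let $\Phi:\R\times B_r\to\Q$ be a tube with image $\Omega$. We use $(t,z)$ as coordinates on $\Omega$, and fix the sign of $X$ so that $a=\theta(\partial_t)>0$. Define
\begin{equation}\label{eq:kF}
m=-\frac{2S(\partial_t,\partial_t)}{a},\qquad h=af,\qquad k=\int_0^tm\,dt,\qquad F=\int_0^te^kh\,dt .
\end{equation}
The fields $Y=\partial_t/a$ and $E_i=\partial_{z^i}-\theta(\partial_{z^i})Y$ form the frame dual to $(\theta,dz^i)$. Thus $\dot q=pY+w^iE_i$, where $w=\dot z$. For $E\in\D$ put
\begin{align*}
\rho(E)&=df(E)-f\bigl(d\theta(Y,E)+4S(Y,E)\bigr),\\
\lambda(E)&=4S(\nabla_YY,E)+4(\nabla_YS)(Y,E)-2(\nabla_ES)(Y,Y)-2\,d\theta(Y,E)S(Y,Y).
\end{align*}
These forms make sense along any transverse curve $\gamma$, with $Y=\gamma'/\theta(\gamma')$. The form $\rho$ depends on its $1$-jet, and $\lambda$ on its $2$-jet.

\begin{proposition}\label{prop:match}
Let $\kappa>0$ and $c$ be smooth functions of $z$, and set
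\[
K=\kappa e^k,\qquad \Vcl=\kappa F+c,\qquad R=\sum_idz^i\otimes dz^i,\qquad \Gcl=K\,\theta\otimes\theta+R.
\]
There is a smooth feedback on $\mathsf T\Omega$ whose closed loop has the form \eqref{eq:cl}, with $\mathcal F$ as in Definition~\ref{def:es} and $\dot{\mathcal E}=-|w|^2$. Put $\nu_i=E_i\log K+4S(Y,E_i)$. Along every solution with $w\equiv0$,
\begin{align}
\tfrac12Kp^2\nu_i+E_i\Vcl&=0,\label{eq:first}\\
p\,\bigl(\tfrac12p^2\lambda+\rho\bigr)&=0.\label{eq:second}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{eq:kF},
\begin{equation}\label{eq:match}
YK=-2KS(Y,Y),\qquad Y\Vcl=Kf.
\end{equation}
Differentiate $\mathcal E=\frac12Kp^2+\frac12|w|^2+\Vcl$ using \eqref{eq:p}. The terms without a factor $w$ cancel by \eqref{eq:match}, leaving $\dot{\mathcal E}=\sum_iw^i(\dot w^i+b_i)$, where
\[
b_i=\tfrac12Kp^2\nu_i+Kp\,S(E_i,E_j)w^j+E_i\Vcl .
\]
Since $dz:\D\to\R^{n-1}$ is an isomorphism, a unique smooth feedback gives $\dot w^i=-b_i-w^i$. Then $\dot{\mathcal E}=-|w|^2$.

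The closed-loop acceleration is a polynomial of degree two in the velocity, with linear part $-w^iE_i=-\Gcl^\sharp R^\flat\dot q$. Hence
\[
\Gcl^\flat\nabla^{\Gcl}_{\dot q}\dot q+d\Vcl=\mathcal F_0(q)-R^\flat\dot q+\mathcal F(\dot q)
\]
with $\mathcal F$ quadratic. Pairing with $\dot q$ gives $\dot{\mathcal E}=-R(\dot q,\dot q)$ on the left. Comparing degrees, $\mathcal F_0=0$ and $\langle\mathcal F(v);v\rangle=0$.

If $w\equiv0$, then $b_i\equiv0$, which is \eqref{eq:first}. The bracket $[Y,E_i]$ is annihilated by $dz$, so $[Y,E_i]=-d\theta(Y,E_i)Y$. With \eqref{eq:match}, this gives
\begin{align}
YE_i\Vcl&=K\bigl(df(E_i)+fE_i\log K-f\,d\theta(Y,E_i)\bigr),\label{eq:YE}\\
Y\nu_i&=-2E_i\bigl(S(Y,Y)\bigr)+2\,d\theta(Y,E_i)S(Y,Y)+4Y\bigl(S(Y,E_i)\bigr)=\lambda(E_i).\notag
\end{align}
The last equality follows by expanding the derivatives and using $\nabla_YE_i-\nabla_{E_i}Y=[Y,E_i]$. Along the solution, $\dot q=pY$ and the time derivative of $\frac12Kp^2$ is $-pKf$. The time derivative of the left side of \eqref{eq:first} is therefore $pK\bigl(\frac12p^2\lambda(E_i)+\rho(E_i)\bigr)$.
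\end{proof}

\begin{lemma}\label{lem:curve}
Suppose that \eqref{eq:lc} holds and $\sigma\not\equiv0$. Any confining curve can be replaced by one with the same set $\Sat(\gamma)$ for which there is $t_1>0$ such that
\begin{enumerate}
\item $\rho\ne0$ at $\gamma(t)$ for $0\le t\le t_1$;
\item $\rho(E)>0$ and $\lambda(E)>0$ for some $E\in\D_{\gamma(t_1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_1,\ldots,Z_{n-1}$ be a frame of $\D$ near $q_0$, and use $(t,s)\mapsto\exp(s^iZ_i)\gamma(t)$ as a chart. At $q_0$ we have $\rho=df|_\D\ne0$, so $\rho\ne0$ on $\gamma([0,2t_1])$ for a small $t_1>0$. Replace this arc by a graph $s=s(t)$, where $s$ is $C^1$-small and compactly supported in $(0,2t_1)$. This preserves 1 and part 1 of Definition~\ref{def:conf}. For $t\ge2t_1$ it changes $F_\gamma$ by an increasing affine map, so the new curve is confining. Each point has moved along a horizontal curve, so $\Sat(\gamma)$ is unchanged.

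By analyticity, $\sigma\ne0$ on a dense set. We can therefore choose $s$ so that $\sigma\ne0$ at the new point $\gamma(t_1)$. Choose $E$ there with $\rho(E)>0$ and $\sigma(\cdot,E)\ne0$. A further $C^1$-small change of $s$ alters $s''(t_1)$ arbitrarily while fixing $s(t_1)$ and $s'(t_1)$. Adding a vector $A$ to $\gamma''(t_1)$ adds $(A-\theta(A)Y)/\theta(\gamma')^2$ to $\nabla_YY$, and these increments range over all of $\D$. Only the first term of $\lambda(E)$ is affected, and $\rho(E)$ is not. Hence $\lambda(E)$ can be made positive.
\end{proof}

\begin{lemma}\label{lem:tube}
Let $\gamma$ be a confining curve. There is a tube $\Phi:\R\times B_{r_\infty}\to\Sat(\gamma)$, with $r_\infty>\frac12$ and $\Phi(t,0)=\gamma(t)$, such that
\begin{enumerate}
\item its image has full measure in $\Sat(\gamma)$;
\item for $|z|\le\frac12$, $f(0,z)=0$ and $tf(t,z)>0$ when $t\ne0$;
\item $F\to+\infty$ as $|t|\to\infty$, locally uniformly in $z$;
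\item there is a continuous function $C>0$ on $[0,r_\infty)$ with $F\ge-C(|z|)$ and $|(E_iF)_i|\le C(|z|)(1+|F|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The curve is closed in $\M=\Sat(\gamma)$ and crosses $\{f=0\}$ transversally at $q_0$. So it has a closed tubular neighborhood, given by a proper embedding $\Psi:\R\times\bar B_1\to\M$, on which $f$ has the sign of $t$. Set $\Phi_0(t,z)=\Psi(t,\varepsilon(t)z)$, with $0<\varepsilon\le1$. We choose $\varepsilon$ so that $a>0$ and
\begin{equation}\label{eq:thin}
|\partial_zm|\le\frac1{1+t^2},\qquad \frac{h(t,z)}{h(t,0)}\ge\frac12,\qquad |\partial_zh|\le|h|,\qquad K_\gamma(t)\,|f\,\theta(\partial_z\Phi_0)|\le1
\end{equation}
for $|t|\ge1$. All these quantities are continuous functions of $(t,z,\varepsilon,\varepsilon')$, and the inequalities are strict at $\varepsilon=\varepsilon'=0$. They therefore hold once $\varepsilon$ and $|\varepsilon'|$ are smaller than a suitable positive continuous function of $t$. A sum of integer translates of a bump function, with small positive coefficients, provides such an $\varepsilon$.

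Apply Theorem~\ref{thm:fill} to $\Phi_0$. The resulting tube satisfies 1 and 2. Fix $r<r_\infty$, and choose $t_r\ge1$ with $\Phi=\Phi_0$ for $|t|\ge t_r$ and $|z|\le r$. By the first inequality in \eqref{eq:thin}, $\partial_zk$ is bounded on $\R\times\bar B_r$, and hence so is $k(t,z)-k(t,0)$. For $t\ge t_r$, the second and third inequalities then give positive constants $c_1,c_2$ with
\begin{align*}
F(t,z)-F(t_r,z)&\ge c_1\bigl(F_\gamma(t)-F_\gamma(t_r)\bigr),\\
|\partial_zF(t,z)-\partial_zF(t_r,z)|&\le\int_{t_r}^te^k\bigl(h|\partial_zk|+|\partial_zh|\bigr)\le c_2\bigl(F(t,z)-F(t_r,z)\bigr).
\end{align*}
The same argument applies for $t\le-t_r$. Finally, $E_iF=\partial_{z^i}F-\theta(\partial_{z^i})e^kf$, and the last term is bounded by the fourth inequality. This proves 3, and 4 follows by taking $C$ to dominate the constants obtained for each $r$.
\end{proof}

\begin{theorem}\label{thm:main}
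Let $\Sigma$ be an analytic simple mechanical control system with one degree of underactuation, linearly controllable at the equilibrium $q_0$. Assume that $\sigma\not\equiv0$, or that $\D^\perp$ is spanned by a Killing field near $q_0$. If $\gamma$ is a confining curve through $q_0$, then there is a stabilizing complete energy shaping feedback whose domain $\Omega$ is a subset of full measure of $\Sat(\gamma)$.
\end{theorem}
\begin{proof}
In the Killing case, normalize $X$ to be Killing near $q_0$. Then $S=0$ and $\lambda=0$ near $q_0$, and we put $t_1=0$. Otherwise, adjust $\gamma$ and choose $t_1$ by Lemma~\ref{lem:curve}. Let $\Phi$ be the tube of Lemma~\ref{lem:tube}, with image $\Omega$. In both cases, continuity gives $\delta\in(0,\frac12)$ such that
\begin{equation}\label{eq:test}
\rho\ne0\ \text{ on }[0,t_1]\times\bar B_\delta,\qquad s\lambda+\rho\ne0\ \text{ on }\{t_1\}\times\bar B_\delta\ \text{ for all }s\ge0 .
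\end{equation}

\emph{The potential.} Choose smooth functions $\kappa(r)$ and then $c(r)$ on $[0,r_\infty)$, with $\kappa=1$ and $c=r^2$ near $0$, $\kappa'\ge0$, and $c'>0$ for $r>0$. Let them grow so fast that, for $r\ge\delta$,
\[
\kappa'\ge C\kappa,\qquad c'>\kappa'C+\kappa C(1+C),\qquad c\ge\kappa C+\frac1{r_\infty-r}.
\]
Apply Proposition~\ref{prop:match} with $\kappa(|z|)$ and $c(|z|)$. Considering separately the cases $F\ge0$ and $-C\le F<0$, we find
\begin{equation}\label{eq:outer}
\frac{z^i}{|z|}E_i\Vcl\ \ge\ \kappa'F-\kappa C(1+|F|)+c'\ >\ 0\qquad\text{for }|z|\ge\delta .
\end{equation}
For $|z|\ge\delta$ we have $\Vcl\ge1/(r_\infty-|z|)$, and for $|z|\le\delta$ we have $F\ge0$. With part 3 of Lemma~\ref{lem:tube}, this shows that $\Vcl$ is nonnegative and proper.

By \eqref{eq:outer}, a critical point has $|z|<\delta$. There $Y\Vcl=Kf$ vanishes only at $t=0$, and $\Vcl(0,z)=c(|z|)$. So $q_0$ is the only critical point. The Hessian at $q_0$ is block diagonal in $(t,z)$, with blocks $a\,(f\circ\gamma)'(0)>0$ and $2I$. Hence the feedback is a complete energy shaping feedback.

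\emph{Convergence.} By LaSalle's principle, the limit set $L$ of any solution is compact, invariant and contained in $\{w=0\}$. Thus \eqref{eq:first} and \eqref{eq:second} hold on $L$. Consider a solution in $L$, along which $z$ is constant.

Suppose that $|z|\ge\delta$. The coordinate $t$ stays bounded and $\dot t=p/a$, so $\inf|p|=0$. Hence $L$ contains a state with the same $z$ and with $p=0$. At this state \eqref{eq:first} contradicts \eqref{eq:outer}.

Suppose that $|z|<\delta$. The solution conserves $\frac12Kp^2+\Vcl$, and $\Vcl(\cdot,z)$ is a proper single well with bottom at $t=0$. If the solution is not constant, it oscillates between turning points $t_-<0<t_+$. By \eqref{eq:second} and continuity, $\frac12p^2\lambda+\rho=0$ on $[t_-,t_+]$. If $t_+\le t_1$, then $\rho=0$ at $t_+$. If $t_+>t_1$, the equation holds at $t_1$. Both conclusions contradict \eqref{eq:test}. So the solution is constant. Then $p=0$ and $f=0$, and \eqref{eq:first} and \eqref{eq:match} give $d\Vcl=0$. Therefore $L=\{0_{q_0}\}$.

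\emph{Exponential stability.} The quadratic part of $\mathcal E$ at $0_{q_0}$ is positive-definite, and its derivative along the linearized closed loop is $-|w|^2$. A solution of the linearization with $w\equiv0$ satisfies $\delta\dot q=pY$ and $d(E_i\Vcl)(\delta q)=0$. Differentiating and using \eqref{eq:YE} gives $p\,df(E_i)=0$ for all $i$, so $p\equiv0$ by \eqref{eq:lc}. Then $df(\delta q)=0$, that is, $d(Y\Vcl)(\delta q)=0$. Thus $\delta q$ lies in the kernel of the Hessian, and vanishes. By LaSalle's principle, the linearization is asymptotically stable.
\end{proof}

We next show that confining curves can be produced from conditions at two points.

\begin{proposition}\label{prop:ends}
Let $\gamma:[-1,1]\to\Q$ be an embedded transverse arc with $\gamma(0)=q_0$ which satisfies part 1 of Definition~\ref{def:conf}. Suppose that at each endpoint one of the following holds:
\begin{enumerate}
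\item[(a)] $f\sigma(v,v)<0$ for some $v\in\D$;
\item[(b)] $\theta\wedge d\theta\ne0$, and $\D^\perp$ is spanned by a Killing field nearby.
\end{enumerate}
Then $\gamma$ extends to a confining curve for which $\partial\gamma$ consists of two points.
\end{proposition}
\begin{proof}
Reversing $t$ and $X$ exchanges the two ends, so we treat $\gamma(1)$, near which $f\ge\text{const}>0$. Prolong the arc slightly, using a parameter $\zeta$ which equals $-\zeta_0$ at $\gamma(1)$, with $\zeta_0>0$ small. We replace the piece $-\zeta_0\le\zeta<0$ by a graph over it which converges to the point $\zeta=0$. Let $\chi(\zeta)\in[0,1]$ vanish near $-\zeta_0$ and equal $1$ near $0$.

In case (a), flow the prolonged arc for time $x$ along a horizontal field extending $v$. This gives a small surface with coordinates $(\zeta,x)$ on which $\theta$ is a positive multiple of $d\zeta$ and $S(\partial_x,\partial_x)\le\text{const}<0$. Take the graph $x=\chi(\zeta)\,\zeta\sin(1/\zeta)$. It is transverse, and along it
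\[
\frac{d}{d\zeta}\log K_\gamma\ge c_1\Bigl(\frac{dx}{d\zeta}\Bigr)^2-c_2
\]
with $c_1>0$. The integral of $(dx/d\zeta)^2$ up to $\zeta$ is asymptotic to $1/(2|\zeta|)$. Hence $K_\gamma\ge e^{c_3/|\zeta|}$ near $\zeta=0$, with $c_3>0$, and $F_\gamma\to\infty$.

In case (b), take $X$ to be Killing near the endpoint, so that $K_\gamma$ is constant there. Choose $v_1,v_2\in\D$ with $d\theta(v_1,v_2)\ne0$, and a small $3$-dimensional submanifold which contains the prolonged arc and is tangent to $v_1$ and $v_2$. On it $\theta$ is a contact form, so it is a positive multiple of $d\zeta+r^2d\varphi$ in suitable coordinates about the arc. Take the graph $r=\chi(\zeta)|\zeta|$, $\varphi=\zeta^{-2}$. Along it $d\zeta+r^2d\varphi=(1+2\chi^2/|\zeta|)\,d\zeta$. Thus the graph is transverse and $F_\gamma\to\infty$.

For small $\zeta_0$ the extended curve is embedded, and we reparametrize it by $\R$.
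\end{proof}

By \eqref{eq:lc}, the set $\{f=0\}$ is a hypersurface near $q_0$. The \emph{sides} of $q_0$ are the components of $\{f\ne0\}$ which adjoin this hypersurface at $q_0$. The two sides may coincide.

\begin{corollary}\label{cor:global}
Let $\Sigma$ be analytic with one degree of underactuation and linearly controllable at $q_0$, and let $\D$ be bracket generating. Assume one of the following:
\begin{enumerate}
\item[(a)] on each side of $q_0$, the form $f\sigma$ takes a negative value at some point;
\item[(b)] $\D^\perp$ is spanned by a Killing field near $q_0$.
\end{enumerate}
Then there is a stabilizing complete energy shaping feedback whose domain has full measure in $\Q$. Condition (a) holds, in particular, if $\sigma$ is indefinite at $q_0$.
\end{corollary}
\begin{proof}
Note that $n\ge3$, and that $\theta\wedge d\theta\ne0$ on a dense set. Each side therefore contains an open set of points satisfying (a) or (b) of Proposition~\ref{prop:ends}. Choose distinct such points $q_+$ and $q_-$, one on each side. By \eqref{eq:lc} there is a short arc through $q_0$ with $\theta(\gamma')>0$ and $df(\gamma')>0$. The form $f\theta$ is positive along both of its halves, traversed away from $q_0$.

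Any two points of a side can be joined within it by a curve along which $f\theta>0$. Indeed, the set of points from which the second can be reached in this way is open and nonempty. The set reachable from the first is dense: a broken horizontal flow line is approximated by replacing each of its fields $Z$ by $Z+\epsilon Z'$, where $f\theta(Z')>0$. So the two sets meet. Corners can be rounded, because the condition $f\theta>0$ is open and convex.

We thus prolong the short arc to $q_-$ and $q_+$. Since $n\ge3$, a $C^1$-small perturbation away from $q_0$ and from the endpoints makes it embedded. Proposition~\ref{prop:ends} gives a confining curve with $\partial\gamma$ finite. Then $\Q\setminus\partial\gamma$ is connected, so it equals $\Sat(\gamma)$, and Theorem~\ref{thm:main} applies.
\end{proof}

The next result shows that a sign condition is needed. It also shows that, when the motion has to respect arbitrary configuration constraints, energy shaping succeeds whenever any control does.

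\begin{corollary}\label{cor:iff}
Let $\Sigma$ be analytic with one degree of underactuation and linearly controllable at $q_0$. Let $\D$ be bracket generating and let $\sigma$ be nondegenerate at $q_0$. The following statements are equivalent:
\begin{enumerate}
\item $\sigma$ is indefinite at $q_0$;
\item for every connected open set $O\ni q_0$, there is a stabilizing complete energy shaping feedback whose domain is a subset of full measure of $O$;
\item for every such $O$, almost every state in $\mathsf TO$ can be steered asymptotically to $0_{q_0}$ by some control, with the configuration staying in $O$.
\end{enumerate}
\end{corollary}
\begin{proof}
Corollary~\ref{cor:global}, applied to $O$, shows that 1 implies 2, and 2 clearly implies 3. Suppose that 1 fails. After changing the sign of $X$ if necessary, $\sigma$ is positive-definite at $q_0$. Rescale $X$ by a function $\mu$ with $\mu(q_0)=1$ and $d\mu(q_0)=\Lambda\theta$. At $q_0$, the form $S$ becomes $S+\Lambda\,\theta\otimes\theta$, which is positive-definite for large $\Lambda$. On a small ball $O$, equation \eqref{eq:p} then gives $\dot p\ge c_1p^2-c_2$ with $c_1>0$, for every control. States with large positive $p$ cannot be brought to rest in $O$, so 3 fails.
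\end{proof}

When $\D$ has closed integral hypersurfaces, they may bound the domain of every complete feedback.

\begin{proposition}\label{prop:trap}
Let $N\subset\Q\setminus\{q_0\}$ be a closed domain of $\Q$ with smooth boundary tangent to $\D$. Suppose that $f\theta$ is negative on the vectors pointing strictly into $N$ along $\partial N$. Then the domain of every complete energy shaping feedback is disjoint from $N$.
\end{proposition}
\begin{proof}
Let $Z=-\Gcl^\sharp d\Vcl$. Evaluating \eqref{eq:cl} at zero velocity shows that $Z+\grad V$ is horizontal. Hence $f\theta(Z)=-f^2<0$ on $\partial N\cap\Omega$, so $Z$ points into $N$ there. An integral curve of $Z$ that starts in $N\cap\Omega$ therefore stays in $N$. But every integral curve of $Z$ converges to $q_0$, since $\Vcl$ is proper and has no other critical point.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Planar arms with a passive last joint}
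Consider a serial arm with $n\ge3$ links in a vertical plane, with all joints but the last actuated. Let $y\in\mathbb T^{n-1}$ be the absolute angles of the first $n-1$ links, and let $P(y)\in\R^2$ be the position of the last joint. Let $\varphi$ be the angle of the last link from the upward vertical, and put $e=(\cos\varphi,-\sin\varphi)$ and $e'=de/d\varphi$. Then $\mathcal W=\operatorname{span}\{dy^i\}$ and
\[
\G=I\,d\varphi^2+2\ell\,d\varphi\,(e\cdot dP)+\G_0(y),\qquad V=g\ell\cos\varphi+V_0(y),
\]
with $I,\ell,g>0$. Taking $X=\partial_\varphi$, we obtain $\theta=I\,d\varphi+\ell\,e\cdot dP$, $f=-g\ell\sin\varphi$, and
\[
\sigma=-\frac{\ell^2}{I}(e\cdot dP)(e'\cdot dP),\qquad \theta\wedge d\theta=\pm\ell^2\,d\varphi\wedge dP_1\wedge dP_2 .
\]
The map $P$ has rank two on a dense set of values of $y$. There $\sigma$ is indefinite and $\theta\wedge d\theta\ne0$, so condition (a) of Corollary~\ref{cor:global} holds. An integral hypersurface of $\D$ would be transverse to $\partial_\varphi$, and would project onto an open set of values of $y$ on which $\theta\wedge d\theta=0$. So there is none, and $\D$ is bracket generating.

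At $\varphi=0$, condition \eqref{eq:lc} reads $dP_1\ne0$. It holds unless the first $n-1$ links are all horizontal. Thus, for all values of the parameters, one static energy shaping feedback brings the arm to the fully upright position from almost every configuration and with any initial velocity.

\subsection{The cart pendulum and the Furuta pendulum}
Let $\varphi\in S^1$, and let $x\in\R$ or $x\in S^1$. After scaling, both systems have $V=\cos\varphi$, $\mathcal W=\operatorname{span}\{dx\}$ and
\[
\G=d\varphi^2+2a_1\cos\varphi\,d\varphi\,dx+(a_2+a_3\sin^2\varphi)\,dx^2,
\]
where $a_1>0$, $a_2>a_1^2$ and $a_3\ge0$. With $X=\partial_\varphi$,
\[
\theta=d\varphi+a_1\cos\varphi\,dx,\qquad f=-\sin\varphi,\qquad S=\sin\varphi\,(a_3\cos\varphi\,dx^2-a_1\,d\varphi\,dx).
\]
The system is linearly controllable at the origin, and $\sigma\not\equiv0$.

Fix $0<\eta<a_1$ and define $\gamma$ by $x=t$ and $\varphi=-\arctan(\eta t)$. Then $\theta(\gamma')=\cos\varphi\,(a_1-\eta\cos\varphi)>0$, and $f$ has the sign of $t$. Also $S(\gamma',\gamma')$ has the sign of $-t$, so $K_\gamma\ge1$. Since $|f|\theta(\gamma')\ge(a_1-\eta)\eta|t|/(1+\eta^2t^2)$, the curve is confining. The leaves of $\D$ in $\{|\varphi|<\pi/2\}$ are given by $a_1x+\operatorname{arsinh}(\tan\varphi)=\text{const}$, and $\gamma$ meets all of them. The curves $\varphi=\pm\pi/2$ are also leaves, so $\Sat(\gamma)=\{|\varphi|<\pi/2\}$.

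Theorem~\ref{thm:main} gives a stabilizing complete feedback over almost all of this set; compare~\cite{AOAM} for the cart. On the other hand, $N=\{\cos\varphi\le0\}$ satisfies the hypotheses of Proposition~\ref{prop:trap}. Hence no complete energy shaping feedback has a domain reaching the horizontal, and the domain given by Theorem~\ref{thm:main} is maximal up to a null set.

\medskip\noindent\textbf{Remark.} The assumption that $\sigma\not\equiv0$ or that $\D^\perp$ has a local Killing section cannot be removed from Theorem~\ref{thm:main}. On $\R^2$ take
\[
\G=e^{-xy}dx^2+dy^2,\qquad V=\tfrac12e^{xy}(x^2-2),\qquad \mathcal W=\operatorname{span}\{dy\}.
\]
The origin is linearly controllable, and the $x$-axis is a confining curve with $\Sat(\gamma)=\R^2$. With $p=e^{-xy}\dot x$, one computes
\[
\frac{d}{d(\text{time})}\,(p^2+x^2-2)=-y\,e^{xy}p\,(p^2+x^2-2)
\]
for every control. No state with $p^2+x^2\ge2$ can therefore be brought to rest at the origin.

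\section{Summary}
We showed that, for an analytic, linearly controllable system with one degree of underactuation and under a nondegeneracy condition, one confining curve gives an energy shaping feedback that stabilizes over almost all of $\Sat(\gamma)$, for all velocities. For a bracket generating actuated distribution, this yields almost global stabilization under a sign condition on $f\sigma$ or a kinetic symmetry. If moreover $\sigma$ is nondegenerate at the equilibrium, its indefiniteness there is necessary and sufficient for almost global stabilization in every connected open set containing the equilibrium. We have not characterized almost global stabilizability on a fixed configuration manifold when $f\sigma$ is positive-semidefinite on a whole side of the equilibrium, and the construction gives no bounds on the control effort.

\begin{thebibliography}{99}

\bibitem{AOAM}
{\sc J.~A. Acosta, R.~Ortega, A.~Astolfi, and A.~D. Mahindrakar}, {\em Interconnection and damping assignment passivity-based control of mechanical systems with underactuation degree one}, IEEE Trans. Automat. Control, 50 (2005), pp.~1936--1955.

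\bibitem{BLM}
{\sc A.~M. Bloch, N.~E. Leonard, and J.~E. Marsden}, {\em Controlled Lagrangians and the stabilization of mechanical systems. I. The first matching theorem}, IEEE Trans. Automat. Control, 45 (2000), pp.~2253--2270.

\bibitem{BR}
{\sc A.~Bressan and F.~Rampazzo}, {\em Moving constraints as stabilizing controls in classical mechanics}, Arch. Ration. Mech. Anal., 196 (2010), pp.~97--141.

\bibitem{BL}
{\sc F.~Bullo and A.~D. Lewis}, {\em Geometric Control of Mechanical Systems}, Springer, 2004.

\bibitem{Ch10}
{\sc D.~E. Chang}, {\em The method of controlled Lagrangians: energy plus force shaping}, SIAM J. Control Optim., 48 (2010), pp.~4821--4845.

\bibitem{Ch14}
{\sc D.~E. Chang}, {\em On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems}, Regul. Chaotic Dyn., 19 (2014), pp.~556--575.

\bibitem{Ge}
{\sc H.~Geiges}, {\em An Introduction to Contact Topology}, Cambridge University Press, 2008.

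\bibitem{Gh}
{\sc B.~Gharesifard}, {\em Stabilization of systems with one degree of underactuation with energy shaping, a geometric approach}, arXiv:1002.2135.

\bibitem{GSZ16}
{\sc S.~Grillo, L.~Salomone, and M.~Zuccalli}, {\em Asymptotic stabilizability of underactuated Hamiltonian systems with two degrees of freedom}, arXiv:1604.08475.

\bibitem{GSZ18}
{\sc S.~Grillo, L.~Salomone, and M.~Zuccalli}, {\em Explicit solutions of the kinetic and potential matching conditions of the energy shaping method}, arXiv:1810.00620.

\bibitem{Gr}
{\sc M.~Gromov}, {\em Partial Differential Relations}, Springer, 1986.

\bibitem{MC}
{\sc M.~Maggiore and L.~Consolini}, {\em Virtual holonomic constraints for Euler--Lagrange systems}, IEEE Trans. Automat. Control, 58 (2013), pp.~1001--1008.

\bibitem{Na}
{\sc T.~Nagano}, {\em Linear differential systems with singularities and an application to transitive Lie algebras}, J. Math. Soc. Japan, 18 (1966), pp.~398--404.

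\bibitem{NCL}
{\sc W.~M. Ng, D.~E. Chang, and G.~Labahn}, {\em Energy shaping for systems with two degrees of underactuation and more than three degrees of freedom}, SIAM J. Control Optim., 51 (2013), pp.~881--905.

\bibitem{NHG}
{\sc J.~Nightingale, R.~Hind, and B.~Goodwine}, {\em A stopping algorithm for mechanical systems underactuated by one control}, Workshop on the Algorithmic Foundations of Robotics VIII, 2009.

\bibitem{OSGB}
{\sc R.~Ortega, M.~W. Spong, F.~G\'omez-Estern, and G.~Blankenstein}, {\em Stabilization of a class of underactuated mechanical systems via interconnection and damping assignment}, IEEE Trans. Automat. Control, 47 (2002), pp.~1218--1233.

\bibitem{SPC}
{\sc A.~Shiriaev, J.~W. Perram, and C.~Canudas-de-Wit}, {\em Constructive tool for orbital stabilization of underactuated nonlinear systems: virtual constraints approach}, IEEE Trans. Automat. Control, 50 (2005), pp.~1164--1176.

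\bibitem{Su}
{\sc H.~J. Sussmann}, {\em Orbits of families of vector fields and integrability of distributions}, Trans. Amer. Math. Soc., 180 (1973), pp.~171--188.

\bibitem{TA}
{\sc M.~Takegaki and S.~Arimoto}, {\em A new feedback method for dynamic control of manipulators}, J. Dyn. Syst. Meas. Control, 103 (1981), pp.~119--125.

\end{thebibliography}
\end{document}
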